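\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Regret}{\mathrm{R}_T}

\title{A Short Proof of the Lower Bound for Hidden Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{CHK16} proved that when the feedback graphs of an adversarial online
learning problem are hidden from the learner, regret $\Omega(\sqrt{KT})$ is
unavoidable with $K$ actions and $T$ rounds, even if the graphs have bounded
independence numbers. We give a short and elementary proof. Take any bandit
instance with binary losses, flip each loss with probability $1/3$, and let the
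graph be a random tournament together with all edges into the flipped actions.
Such a graph always has independence number $1$, and its side observations are
uniform noise that a bandit algorithm can generate by itself. Small changes to
the construction handle undirected graphs of independence number $2$ and graphs
with missing self-loops. We also shorten the proofs of the accompanying upper
bounds for stochastic losses.
\end{abstract}

\section{Introduction}

In online learning, a learner picks one of $K$ actions in each of $T$ rounds and
tries to lose little more than the best fixed action does. How well she can do
depends on what she sees. If she sees only the loss of her own action, as in the
multi-armed bandit problem, the optimal regret for $T \ge K$ is of order
$\sqrt{KT}$ \citep{ACFS02,AB09}.

\citet{MS11} modeled additional observations by a directed \emph{feedback graph}
$G_t$ on the actions: an edge $u \to v$ means that playing $u$ in round $t$
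exposes the loss of $v$. If the graphs have independence numbers at most
$\alpha$, regret $\tO(\sqrt{\alpha T})$ is attainable \citep{ACGM13}, and it is
enough that $G_t$ be shown to the learner after round $t$
\citep{KNVM14,ACDK15}.

\citet{CHK16} asked what happens if she is shown only the edges leaving her own
action. Their main lower bound (their Theorem~1) says that against an adversary
the regret goes back up to $\Omega(\sqrt{KT})$, even for $\alpha = O(1)$. They
paired it with an algorithm that keeps the $\tO(\sqrt{\alpha T})$ rate when the
losses are stochastic.

Their proof of the lower bound has three parts. It first carries out a
KL-divergence analysis for a random environment whose edge probabilities are
tuned to the bias of the best action. It then bounds the independence number of
an Erd\H{o}s--R\'enyi graph, and deduces that for $T \ge K^2$ all $T$ graphs are
likely to have independence number at most $9$. Finally, it conditions on this
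event and accounts for the change in regret. The outcome is a bound of
$\sqrt{KT}/64$.

\subsection{Our contributions}

We prove the lower bound by an exact simulation. A single random transformation,
with no parameter to tune, turns any binary bandit instance into an instance with
hidden graphs whose side observations carry no information. Each graph contains a
tournament, so there is no independence number to estimate and no event to
condition on. What remains is the classical bandit lower bound, which we derive
from the Cauchy--Schwarz and Jensen inequalities. The proof therefore relies on
no cited result and uses no information theory.

The conclusion is also stronger. We get the same bound $\sqrt{KT}/64$ with
independence number $1$ in place of $9$, and for $T \ge K$ in place of
$T \ge K^2$. The whole proof consists of Section~\ref{sec:adver} and
Section~\ref{sec:banditproof}.

The remaining material is supplementary. Section~\ref{sec:stoch} obtains both
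stochastic upper bounds of \citet[Theorems~2 and~3]{CHK16} from one inequality.
The algorithm and the use of Tur\'an's theorem there are theirs, and we only
shorten the analysis. Section~\ref{sec:extensions} adapts our transformation to
two other classes of graphs.

\subsection{Additional related work}

The original proof is the only earlier proof of the lower bound that we know of;
later work such as \citet{AMM19} and \citet{RHCS22} quotes the result. We keep
its central idea, which is to correlate the edges with the losses so that all
actions look alike when observed from the side. Our bit flips are the randomized
response of \citet{W65}, and removing a bias by discarding outcomes goes back to
\citet{vN51}. \citet{ZZLM24} use the freedom to couple edges with prescribed
marginals in the statement of their upper bounds for contextual bandits. We use
the same freedom for a lower bound.

For stochastic losses and hidden graphs, \citet{LZS18} proved that a variant of
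Thompson sampling has Bayesian regret $O(\sqrt{\alpha T \log K \log(KT)})$. This
is the rate that appears in Theorem~\ref{thm:upper} below.

\section{Setup and Main Results}

We use the model of \citet{CHK16}. Let $V = \{1,\dots,K\}$ with $K \ge 2$. Before
play begins, the environment fixes loss vectors $\ell_1,\dots,\ell_T \in [0,1]^K$
and directed graphs $G_1,\dots,G_T$ on $V$, each containing all self-loops. In
round $t$ the learner chooses $v_t \in V$, possibly at random. She is told the
pairs $(v,\ell_t(v))$ for which $v_t \to v$ is an edge of $G_t$, and nothing
else. Her regret is
\[
\Regret = \max_{w \in V} \; \E \sum_{t=1}^T \bigl(\ell_t(v_t) - \ell_t(w)\bigr).
\]
The \emph{independence number} of a graph is the largest size of a set of
vertices with no edge, in either direction, between two distinct members.

In the \emph{adversarial setting} the losses and graphs are arbitrary. In the
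\emph{stochastic setting} the graphs are an arbitrary fixed sequence, and the
loss vectors are then drawn i.i.d.\ with mean vector $\mu$. In the latter case we
assume, as \citet{CHK16} do, that $\mu$ has a unique minimizer $v^\star$, and we
call $\Delta_v = \mu(v) - \mu(v^\star)$ the \emph{gap} of $v$.

\subsection{Main results}

Our main purpose is to prove the following form of Theorem~1 of \citet{CHK16}.

\begin{theorem}
\label{thm:lower}
Let $K \ge 2$ and $T \ge 1$. For every learner there are losses
$\ell_1,\dots,\ell_T \in \{0,1\}^K$ and graphs $G_1,\dots,G_T$, all of
independence number $1$, on which
\[
\Regret \ge \tfrac{1}{64} \min\bigl\{T, \sqrt{KT}\bigr\}.
\]
\end{theorem}

The second statement contains their two upper bounds.

\begin{theorem}
\label{thm:upper}
In the stochastic setting, suppose that all graphs have independence number at
most $\alpha$. Put $\tau = \lceil \alpha(1+\log K) \rceil$, and let $V'$ consist
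of the $\min\{\tau,K-1\}$ actions of smallest gap in $V \setminus \{v^\star\}$.
Then the algorithm of \citet{CHK16} satisfies, for every $\delta \ge 0$,
\[
\Regret \le 1 + \delta T
 + 768 \log(2KT) \sum_{v \in V'} \frac{1}{\max\{\Delta_v,\delta\}} .
\]
\end{theorem}

The choice $\delta = \sqrt{\tau \log(2KT)/T}$ gives
$\Regret = O(\sqrt{\alpha T \log K \log(KT)})$. The choice $\delta = 0$ gives
$\Regret = O(\sum_{v \in V'} \Delta_v^{-1} \log T)$ for $T \ge K$, which is the
range in which they prove this bound.

\subsection{Discussion of the results}

A lower bound construction has to meet two demands. Edges must be missing often
enough to disguise the losses, and the graph must have no large independent set.
The first demand concerns only the distribution of each single row of the
adjacency matrix, because the learner sees one row per round. In particular, she
never gets to inspect both $u \to v$ and $v \to u$. We may therefore couple these
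two edges as we please. As long as each is needed with probability at least
$1/2$, one fair coin can ensure that they are never both missing, and this
settles the second demand.

The disguise requires the graph to depend on the realized losses. The stochastic
setting forbids such dependence, which is why Theorem~\ref{thm:upper} can hold.

\section{Lower Bound for Adversarial Losses}
\label{sec:adver}

Given a vector $x \in \{0,1\}^K$, generate a loss vector $\ell$ and a graph $G$
as follows, with all random choices independent.
\begin{enumerate}
\item \emph{Mark} each action with probability $1/3$. Put $\ell(v) = 1 - x(v)$ if
$v$ is marked, and $\ell(v) = x(v)$ otherwise.
\item For each pair $\{u,v\}$ of distinct actions, toss a fair coin to put one of
$u \to v$ and $v \to u$ in $G$. Then add all self-loops and all edges that point
to a marked action.
\end{enumerate}
Any two actions are joined by an edge, so $G$ has independence number $1$. Also,
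$\E\,\ell(v) = (1+x(v))/3$, so differences between losses shrink by a factor of
exactly $3$ in expectation.

A learner who plays $u$ receives $\ell(u)$ and, for each $v \ne u$, a symbol
$o(v)$ that equals $\ell(v)$ if $u \to v$ is an edge and $\bot$ (``not seen'')
otherwise. These symbols are pure noise.

\begin{lemma}
\label{lem:noise}
For every $x$ and $u$, the symbols $o(v)$, $v \ne u$, are independent, uniform on
$\{0,1,\bot\}$, and jointly independent of $\ell(u)$.
\end{lemma}

\begin{proof}
We have
\[
o(v) =
\begin{cases}
1 - x(v) & \text{if $v$ is marked,}\\
x(v) & \text{if $v$ is unmarked and the coin of $\{u,v\}$ chose $u \to v$,}\\
\bot & \text{if $v$ is unmarked and the coin of $\{u,v\}$ chose $v \to u$,}
\end{cases}
\]
and each case has probability $1/3$. Different $v$ use different marks and coins,
and $\ell(u)$ uses only the mark of $u$.
\end{proof}

The other ingredient is the bandit lower bound of \citet{ACFS02}, in the form
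below. Section~\ref{sec:banditproof} gives a complete proof.

\begin{lemma}
\label{lem:bandit}
For every randomized algorithm that observes only $x_t(v_t)$ in round $t$, there
are $x_1,\dots,x_T \in \{0,1\}^K$ and $w \in V$ such that
$\E \sum_{t=1}^T (x_t(v_t) - x_t(w)) \ge \frac{3}{64} \min\{T,\sqrt{KT}\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given a learner $A$, define a bandit algorithm $B$ that runs $A$ and copies its
actions. On seeing $x_t(v_t)$, the algorithm $B$ flips this bit with probability
$1/3$ and reports the result to $A$ as the loss of $v_t$. For every other action
it reports an independent uniform symbol from $\{0,1,\bot\}$. Fix the vectors
$x_1,\dots,x_T$ and the action $w$ that Lemma~\ref{lem:bandit} provides for $B$.

Now generate $(\ell_t,G_t)$ from $x_t$, independently for each $t$ and before
play begins, and let $A$ play against this sequence. By Lemma~\ref{lem:noise},
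given the past and $v_t$, the feedback to $A$ in round $t$ has the same
distribution as the one that $B$ fabricates. Hence $(v_1,\dots,v_T)$ has the same
distribution in the two games. Since $\ell_t$ is independent of $v_t$,
\begin{equation}
\label{eq:scale}
\E \sum_{t=1}^T \bigl(\ell_t(v_t) - \ell_t(w)\bigr)
= \frac13\, \E \sum_{t=1}^T \bigl(x_t(v_t) - x_t(w)\bigr),
\end{equation}
and this is at least $\frac{1}{64}\min\{T,\sqrt{KT}\}$. Some realization of the
sequence $(\ell_t,G_t)_{t \le T}$ achieves at least this average.
\end{proof}

\section{Upper Bounds for Stochastic Losses}
\label{sec:stoch}

We first recall the algorithm of \citet{CHK16}. Its subroutine
\textsc{AlphaSample}$(U)$ repeats the following step until $U$ is empty: play a
uniformly random member of $U$, record the losses of the members of $U$ that are
observed, and delete those members from $U$. One call thus records one sample for
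each action of its input.

The algorithm runs in phases $r = 1,2,\dots$, starting from $V_1 = V$. Let
$\epsilon_r = 2^{-r-1}$ and $n_r = \lceil 2\log(2KT)/\epsilon_r^2 \rceil$. Phase
$r$ calls \textsc{AlphaSample}$(V_r)$ a total of $n_r$ times, computes the
empirical means $m_r(v)$ of the recorded samples, and sets
\[
V_{r+1} = \Bigl\{ v \in V_r : m_r(v) \le \min_{u \in V_r} m_r(u) + 2\epsilon_r \Bigr\}.
\]
Once a single action is left, the phases stop and that action is played to the
end. For the analysis we extend the game past round $T$, with complete graphs and
fresh losses, so that every phase that starts also finishes.

The next lemma is proved in Section~\ref{sec:sampleproof}.

\begin{lemma}
\label{lem:sample}
Given any history before it, a call to \textsc{AlphaSample}$(U)$ lasts at most
$\min\{|U|,2\tau\}$ rounds in expectation.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
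Whether $\ell_t(v)$ is recorded depends only on the past, on $v_t$ and on the
fixed graph $G_t$, and so it is independent of $\ell_t$. Given the history before
phase $r$, the $n_r$ samples of each $v \in V_r$ are therefore i.i.d.\ with mean
$\mu(v)$. By Hoeffding's inequality and a union bound, except with probability
$KT \cdot 2(2KT)^{-4} \le 1/T$ we have $|m_r(v) - \mu(v)| \le \epsilon_r$ in all
phases $r \le T$ and for all $v \in V_r$. The exceptional event adds at most $1$
to $\Regret = \E \sum_{t \le T} \Delta_{v_t}$.

Call phase $r$ \emph{good} if it takes place and $\Delta_v \le 8\epsilon_r$ for
all $v \in V_r$. The first phase is good. Outside the exceptional event,
$v^\star$ survives each phase $r \le T$, and every survivor has gap at most
$4\epsilon_r = 8\epsilon_{r+1}$. In that case all phases that start by round $T$
are good, and no regret is incurred after the last of them. Let $T_r$ be the
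length of phase $r$ if it is good, and $0$ otherwise. Good phases with
$8\epsilon_r < \delta$ cost at most $\delta$ per round, so
\[
\Regret \le 1 + \delta T + \sum_{r \,:\, 8\epsilon_r \ge \delta} 8\epsilon_r\, \E[T_r].
\]

Let $k_r = |\{v \in V' : \Delta_v \le 8\epsilon_r\}|$. In a good phase, $V_r$
contains at least $|V_r|/2$ actions other than $v^\star$, all of gap at most
$8\epsilon_r$, and hence $k_r \ge \min\{|V_r|/2,\tau\}$. Whether a phase is good
is determined when it starts, so Lemma~\ref{lem:sample} gives
$\E[T_r] \le 2k_r n_r \le 6k_r \log(2KT)/\epsilon_r^2$. After exchanging the
order of summation, the last sum is at most
\[
48 \log(2KT) \sum_{v \in V'} \;
\sum_{r \,:\, 8\epsilon_r \ge \max\{\Delta_v,\delta\}} \frac{1}{\epsilon_r}
\;\le\; 48 \log(2KT) \sum_{v \in V'} \frac{16}{\max\{\Delta_v,\delta\}},
\]
because each inner sum is geometric with ratio $2$.
\end{proof}

\section{Beyond Tournaments}
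\label{sec:extensions}

The argument of Section~\ref{sec:adver} applies whenever a flipped loss and an
unflipped loss are equally likely to be seen. We give two more examples.

\subsection{Undirected graphs}

A graph is \emph{undirected} if it contains $v \to u$ whenever it contains
$u \to v$. An undirected graph of independence number $1$ is complete and reveals
all losses. The lower bound returns as soon as the independence number is allowed
to be $2$.

\begin{theorem}
For every learner there are binary losses and undirected graphs of independence
number at most $2$ on which $\Regret \ge \frac{1}{150}\min\{T,\sqrt{KT}\}$.
\end{theorem}

\begin{proof}
Mark each action with probability $3/7$ and flip the marked losses. Put
$\rho(v) = 1$ if $v$ is marked and $\rho(v) = 3/4$ otherwise. Color each action
red or blue by an independent fair coin. Join all actions of equal color,
including self-loops, and independently join each pair $u,v$ of different colors
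with probability $2\rho(u)\rho(v) - 1 \in \{\frac18,\frac12,1\}$. Two cliques
cover the graph, so its independence number is at most $2$.

Suppose $u$ is played, and condition on its mark and color. The symbols $o(v)$,
$v \ne u$, are then independent. Given also the mark of $v$, the edge between $u$
and $v$ is present with probability $\rho(u)\rho(v)$. So $o(v) = 1 - x(v)$ with
probability $\frac37\rho(u)$, and $o(v) = x(v)$ with probability
$\frac47 \cdot \frac34 \rho(u) = \frac37\rho(u)$. A bandit algorithm can
therefore draw the mark of $u$ itself and produce the entire feedback from
$x(u)$. As $\E\,\ell(v) = (3+x(v))/7$, the proof of Theorem~\ref{thm:lower}
applies with $1/7$ in place of $1/3$ in \eqref{eq:scale}, and
$\frac17 \cdot \frac{3}{64} > \frac{1}{150}$.
\end{proof}

\subsection{Strongly observable graphs}

Now allow self-loops to be missing, in which case the learner may fail to see her
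own loss. Following \citet{ACDK15}, call a graph \emph{strongly observable} if
each vertex has a self-loop or receives edges from all other vertices.
\citet{CHK16} showed that hiding such graphs can force regret $T/16$ with two
actions.

\begin{theorem}
For every $K \ge 2$ and every learner there are binary losses and strongly
observable graphs on which $\Regret \ge T/6$.
\end{theorem}

\begin{proof}
Mark and flip as in Section~\ref{sec:adver}. Give each marked action both a
self-loop and edges from all other actions. Give each unmarked action just one of
these two, chosen by an independent fair coin. The calculation in
Lemma~\ref{lem:noise} now covers $v = u$ as well, so all $K$ symbols are
independent and uniform. The distribution of the learner's actions thus does not
depend on $x_1,\dots,x_T$. Choose $w$ that is played at most $T/2$ times in
expectation, and set $x_t(w) = 0$ and $x_t(v) = 1$ for $v \ne w$. Then
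\eqref{eq:scale} is at least $T/6$, and some realization achieves this.
\end{proof}

\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:bandit}}
\label{sec:banditproof}

We use the instance of \citet{ACFS02}, one biased coin among fair ones. The
change of measure is a form of the standard Hellinger affinity argument (see
\citealp[Chapter~2]{T09}).

\begin{proof}
Let $\epsilon = \frac12\min\{1,\sqrt{K/T}\}$. Write $\E_0$ for expectation when
all $x_t(v)$ are independent fair bits. Choose an action $w$ whose number of
plays $N$ satisfies $\E_0 N \le T/K$. Write $\E_\pm$ for expectation when the
bits of $w$ have mean $(1\pm\epsilon)/2$ instead. A run of the algorithm is
determined by its random seed and the $T$ bits it observes. Relative to the fair
case, the two biased distributions of the run have densities
\[
L_\pm = \prod_{t \,:\, v_t = w} \bigl(1 \pm \epsilon\,(2x_t(w) - 1)\bigr),
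\qquad\text{so that}\qquad
L_+ L_- = (1-\epsilon^2)^N .
\]

Put $f = 1 - N/T$ and $\phi(n) = (1 - n/T)(1-\epsilon^2)^{n/2}$. On $[0,T]$ the
function $\phi$ is decreasing and convex, being a product of two nonnegative,
decreasing, convex functions. We use $\E_0 L_+ = 1$, Cauchy--Schwarz,
$\sqrt f \ge f$ and Jensen, in this order, to get
\[
\sqrt{\E_- f}
= \sqrt{\E_0[fL_-]\;\E_0[L_+]}
\ge \E_0 \sqrt{f L_- L_+}
\ge \E_0\, \phi(N)
\ge \phi(T/K).
\]
We have $(1-\epsilon^2)^{T/K} \ge 3/4$, by Bernoulli's inequality if $T \ge K$
and because $\epsilon = 1/2$ if $T < K$. Hence
$\E_- f \ge (1-1/K)^2 \cdot \frac34 \ge \frac{3}{16}$. Under $\E_-$, each play of
an action other than $w$ costs $\epsilon/2$ more than $w$ in expectation, so
\[
\E_- \sum_{t=1}^T \bigl(x_t(v_t) - x_t(w)\bigr)
= \frac{\epsilon T}{2}\, \E_- f
\ge \frac{3}{64} \min\bigl\{T,\sqrt{KT}\bigr\}.
\]
Some realization of $x_1,\dots,x_T$ achieves at least this average.
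\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}
\label{sec:sampleproof}

Tur\'an's theorem states that a simple undirected graph with $n$ vertices and $e$
edges has an independent set of size at least $n^2/(n+2e)$ (see \citealp{AS08}).
We apply it as \citet{CHK16} do, and replace their tail estimate by a potential
argument in the style of \citet{KUW88}.

\begin{proof}
Each round deletes the action played, which gives the bound $|U|$. Consider a
round in which $n \ge 1$ actions remain, and let $e$ be the number of pairs of
them that are adjacent in the current graph. By Tur\'an's theorem
$n + 2e \ge n^2/\alpha$, so the number $D$ of deleted actions has conditional
mean at least $1 + e/n \ge n/(2\alpha)$. The potential $1 + 1/2 + \dots + 1/n$
drops by at least $D/n$ in this round, and hence by at least $1/(2\alpha)$ in
conditional expectation. Its total drop is at most $1 + \log K$, so the expected
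number of rounds is at most $2\alpha(1+\log K) \le 2\tau$.
\end{proof}

\end{document}
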